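# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE STRUCTURE-ADAPTIVE-SAMPLING TEST

Claude

*Autonomous unpublished manuscript*

**Abstract:** Han, Ma, Ren and Wang (2023) check a semiparametric regression model with a kernel statistic whose projection direction and sampling density come from a pilot study. We give an elementary proof of its normal limits under the null hypothesis and under local alternatives. We assume homoscedastic errors with bounded fourth moments, a regular design, a Lipschitz model, standard bandwidth conditions, and a linear expansion of the estimators with a tight root-$n$ remainder. Under alternatives we also assume a consistent pilot. The two main steps both consist of setting one or two errors to zero. No limit theorem for U-statistics or martingales is used, and no convergence rate is needed for the pilot.

*Key words and phrases:* Lack-of-fit tests, leave-one-out, quadratic forms, semiparametric models, stability.

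## 1. Introduction

Consider the model

$$Y_i=G\{X_i;\gamma(X_i)\}+\delta_nL(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $\gamma(x)=(\beta,g(x))$ collects a finite-dimensional parameter and the values of finitely many link functions. The null hypothesis $\mathbb H_0$ is $\delta_n=0$.

In structure-adaptive-sampling (SAS), a pilot sample of size $n_0$ supplies a direction $\hat\theta$ and a sampling density $\hat f$ on a set $\Omega\subset\mathbb R$. Write

$$\omega_i=\hat\theta^\top X_i,\quad f_i=\hat f(\omega_i),\quad \hat\varepsilon_i=Y_i-G\{X_i;\hat\gamma(X_i)\},\quad K_h=h^{-1}K(\cdot/h).$$

The test statistic is $T_n=nh^{1/2}V_n/\hat\sigma_V$, where

$$V_n=\frac1{n(n-1)}\sum_{i\ne j}\frac{K_h(\omega_i-\omega_j)\hat\varepsilon_i\hat\varepsilon_j}{\sqrt{f_if_j}},\qquad
\hat\sigma_V^2=\frac{2h}{n(n-1)}\sum_{i\ne j}\frac{K_h^2(\omega_i-\omega_j)\hat\varepsilon_i^2\hat\varepsilon_j^2}{f_if_j}.$$

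Theorem 3 of Han et al. (2023) gives the asymptotic distribution of $T_n$. Their proof treats the leading term by the degenerate U-statistic theory of Hall (1984) and Zheng (1996). It expands the estimation error into a four-index sum and applies lemmas of Robinson (1988) and Fan and Li (1996), omitting the second-moment calculation. Further expansions then account for $\hat\theta$ and $\hat f$. We know of no other proof.

We condition on the pilot and the covariates, so that $nh^{1/2}V_n$ is a quadratic form with a fixed matrix. This removes the expansions in $\hat\theta$ and $\hat f$. Setting one error to zero gives the normal limit (Lemma 1). Setting two errors to zero controls the dependence between the errors and the fitted model (Lemma 2). The four-index sum is replaced by one use of the Cauchy–Schwarz inequality, and $G$ is never linearized.

These devices have precedents. Guerre and Lavergne (2005) analyze tests of parametric models through matrix norms. The limit theorem in Lemma 1 is due to de Jong (1987), and rates are given by Götze and Tikhomirov (1999) and Shao and Zhang (2019). We prove it by Tikhomirov's (1980) form of Stein's method. The argument of Lemma 2 comes from the study of deleted estimates (Devroye and Wagner (1979); Bousquet and Elisseeff (2002)). Chen, Syrgkanis and Austern (2022) use stability for a similar purpose in semiparametric estimation. Our contribution is to combine these ideas into a self-contained proof for the SAS test.

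Section 2 states the theorem. Sections 3–5 prove it, and Section 6 discusses the assumptions.

## 2. Assumptions and main result

Let $\mathcal P$ be the $\sigma$-field of the pilot, and let $\mathcal D=\sigma(\mathcal P,X_1,\dots,X_n)$. Subscripts $\mathcal P$ and $\mathcal D$ indicate conditioning, and $C$ is a generic constant. We take $0<|\Omega|<\infty$ and extend $\hat f$ outside $\Omega$ as a positive weight function.

**Assumption 1** (Errors). Given $\mathcal D$, the $\varepsilon_i$ are independent, with mean zero, variance $\sigma^2>0$ and fourth moments at most $C$.

**Assumption 2** (Design). Given $\mathcal P$, the $X_i$ are i.i.d. and $\omega_i$ has a density $p_n$. For a nonrandom $\xi=\xi_n\in(0,1]$ we have $\hat f\ge\xi$. The ratio $\rho_n=p_n/\hat f$ is at most $C$, and $\rho_n\to1_\Omega$ in $L^2(\mathbb R)$ in probability.

When the $\omega_i$ are sampled from $\hat f$ on $\Omega$, we have $\rho_n=1_\Omega$ exactly.

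**Assumption 3** (Kernel and model). The kernel $K$ is a bounded symmetric density, and $|G(x;c)-G(x;c')|\le C|c-c'|$ for all $x,c,c'$.

**Assumption 4** (Estimators). We have

$$\hat\gamma(X_i)-\gamma(X_i)=B_i+\sum_js_{ij}\varepsilon_j+n^{-1/2}Z_n(X_i).$$

The vectors $B_i$ and $s_{ij}$ are $\mathcal D$-measurable. For a bandwidth $b$ and a bias order $r>0$,

$$\max_i|B_i|=O_p\{b^r+(nb)^{-1/2}\},\quad \max_{i,j}|s_{ij}|=O_p\{(nb)^{-1}\},\quad \max_i\sum_j|s_{ij}|=O_p(1).$$

The remainder $Z_n$ is tight: for each $\eta>0$ there is a finite set $\mathcal Z_\eta$ of nonrandom bounded measurable functions such that

$$\limsup_n\Pr\Big(\min_{z\in\mathcal Z_\eta}\|Z_n-z\|_\infty>\eta\Big)\le\eta .$$

Any estimator with $\hat\beta-\beta=O_p(n^{-1/2})$ satisfies the parametric part of this assumption. Under an alternative, $\gamma$ is the value about which the estimators expand, and it may depend on $n$.

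**Assumption 5** (Bandwidths). We have $h\to0$ and $nh\xi^2\to\infty$. If link functions are estimated, we also have $nh^{1/2}b^{2r}\to0$ and $h/b^2\to0$.

The last assumption is needed only under alternatives.

**Assumption 6** (Pilot and signal).

(a) Given $\mathcal P$, the law of $X_i$ is $\pi_n(\hat\theta^\top x)P(dx)$, where $0\le\pi_n\le C$ and $P$ is a fixed law with $\int L^2dP<\infty$.

(b) In probability, $\hat\theta\to\theta$ and $\int_\Omega|\hat f-f|\to0$, where $f$ is a density that vanishes outside $\Omega$.

(c) Under $P$, some coordinate of $X$ with a nonzero coefficient in $\theta$ has a conditional density given the other coordinates.

Put $\sigma_V^2=2\sigma^4|\Omega|\int K^2$. Under Assumption 6, put

$$M(u)=E_P\{L(X)\mid\theta^\top X=u\},\qquad \mu_f=\sigma_V^{-1}\int M^2f .$$

**Theorem 1.** *Let Assumptions 1–5 hold.*

*(i) Under $\mathbb H_0$, $T_n\xrightarrow{\mathcal L}N(0,1)$.*

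*(ii) If Assumption 6 holds and $\delta_n=(nh^{1/2})^{-1/2}$, then $T_n\xrightarrow{\mathcal L}N(\mu_f,1)$.*

*(iii) If Assumption 6 holds, $nh^{1/2}\delta_n^2\to\infty$ and $\mu_f>0$, then $T_n\to\infty$ in probability.*

**Remark 1** (Relation to the original statement). We worked from the Supplementary Material of Han et al. (2023). It contains the proof of their Theorem 3, but not its statement or the list of assumptions. We have reconstructed these from the proof and cannot certify a literal match. Three conditions are made explicit here:

- The remainder $Z_n$ is tight. The supplement displays an $O_p(n^{-1/2})$ remainder, and Remark 5 shows that this order alone does not imply (i).
- The bandwidth conditions, for constant $\xi$, are those of Fan and Li (1996) in dimension one.
- The law of the estimated index is regular in the sense of Assumptions 2, 6(a) and 6(c).

Several conditions used in the supplement are not needed. These are the rates for $\hat\theta$ and $\hat f$, the condition $n_0h^{3/2}\to\infty$, the differentiability of $K$ and $L$, and the positivity of $f$. We do not treat their separate corollary on singular alternatives.

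## 3. Useful lemmas

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. In Lemmas 1 and 2, the coordinates of $\varepsilon$ are independent, with mean zero, variance $\sigma^2$ and fourth moments at most $C$.

We begin with the normal approximation.

**Lemma 1** (Quadratic forms). *Let $A=(a_{jk})$ be a nonrandom symmetric matrix with zero diagonal, and let $v=2\sigma^4\|A\|_F^2$. Then*

$$\big|E\exp(\mathrm it\,\varepsilon^\top A\varepsilon)-e^{-vt^2/2}\big|\le C\|A\|\big(t^2\|A\|_F+|t|^3\|A\|_F^2\big).$$

*Proof.* Let $\zeta=A\varepsilon$, $S=\sum_j\varepsilon_j\zeta_j$ and $\chi(t)=Ee^{\mathrm itS}$. Setting $\varepsilon_j$ to zero turns $S$ into $S_j=S-2\varepsilon_j\zeta_j$, and $(S_j,\zeta_j)$ is independent of $\varepsilon_j$. In

$$\chi'(t)=\mathrm i\sum_jE\big(\varepsilon_j\zeta_je^{\mathrm itS_j}e^{2\mathrm it\varepsilon_j\zeta_j}\big),$$

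write the last factor as $1+2\mathrm it\varepsilon_j\zeta_j+O(t^2\varepsilon_j^2\zeta_j^2)$ and integrate out $\varepsilon_j$. Then restore $S$, using $|e^{\mathrm itS}-e^{\mathrm itS_j}|\le2|t\varepsilon_j\zeta_j|$. This gives

$$\chi'(t)=-2t\sigma^2E\big(\|\zeta\|^2e^{\mathrm itS}\big)+O\Big(t^2\sum_jE|\zeta_j|^3\Big).$$

We have $E\zeta_j^4\le C(\sum_ka_{jk}^2)^2$, and each row of $A$ has norm at most $\|A\|$. Hence $\sum_jE|\zeta_j|^3\le C\|A\|\|A\|_F^2$.

In $\|\zeta\|^2=\varepsilon^\top A^2\varepsilon$, the diagonal terms are independent and the products $\varepsilon_j\varepsilon_k$, $j<k$, are orthogonal. Bounding the two parts separately, we obtain

$$E\|\zeta\|^2=\sigma^2\|A\|_F^2,\qquad \operatorname{Var}\|\zeta\|^2\le C\|A^2\|_F^2\le C\|A\|^2\|A\|_F^2.\tag{3.1}$$

Therefore $|\chi'(t)+vt\chi(t)|\le C\|A\|(|t|\|A\|_F+t^2\|A\|_F^2)$. The lemma follows from the identity

$$\chi(t)-e^{-vt^2/2}=\int_0^te^{-v(t^2-s^2)/2}\{\chi'(s)+vs\chi(s)\}\,ds.\qquad\square$$

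Our second tool bounds the inner product of $\varepsilon$ with a vector that depends only weakly on each error.

**Lemma 2** (Stability). *Let $F:\mathbb R^n\to\mathbb R^n$ satisfy $|F_i(e)-F_i(e')|\le\lambda_i\sum_j|e_j-e_j'|$, and put $\Lambda=\sum_i\lambda_i$. Then*

$$E|\varepsilon^\top F(\varepsilon)|\le\sigma\{E\|F(\varepsilon)\|^2\}^{1/2}+3\sigma^2\Lambda.$$

*Proof.* Let superscripts list the errors that are set to zero. Since $|F_i-F_i^i|\le\lambda_i|\varepsilon_i|$, replacing $\sum_i\varepsilon_iF_i$ by $\sum_i\varepsilon_iF_i^i$ costs at most $\sigma^2\Lambda$ in $L^1$. For $i\ne j$,

$$E(\varepsilon_i\varepsilon_jF_i^iF_j^j)=E\{\varepsilon_i\varepsilon_j(F_i^i-F_i^{ij})(F_j^j-F_j^{ij})\}\le\sigma^4\lambda_i\lambda_j.$$

The equality holds because, in each of the three added terms, one of $\varepsilon_i,\varepsilon_j$ is independent of all the other factors. Thus

$$E\Big(\sum_i\varepsilon_iF_i^i\Big)^2\le\sigma^2\sum_iE(F_i^i)^2+\sigma^4\Lambda^2.$$

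Finally, $\{\sum_iE(F_i^i)^2\}^{1/2}\le(E\|F\|^2)^{1/2}+\sigma\Lambda$ by the triangle inequality. $\square$

One law of large numbers will identify both the variance and the mean shift.

**Lemma 3** (Kernel averages). *Let Assumption 2 hold, let $h\to0$, and let $J$ be bounded, symmetric and integrable. Let $W_i=W(X_i)$, where $W$ may depend on $n$ and on the pilot. Suppose that $E_{\mathcal P}W_1^2=o_p(nh)$, and that $\psi_n(u)=p_n(u)E_{\mathcal P}(W_1\mid\omega_1=u)$ converges to a fixed $\psi$ in $L^2$ in probability. Then*

$$U_n=\frac1{n(n-1)}\sum_{i\ne j}J_h(\omega_i-\omega_j)W_iW_j\xrightarrow{p}\int J\int\psi^2.$$

*Proof.* Convolution with $J_h$ has norm at most $\int|J|$ on $L^2$, and $J_h*\psi\to(\int J)\psi$ in $L^2$. Hence $E_{\mathcal P}U_n=\int\psi_n(J_h*\psi_n)$ has the stated limit.

Terms with disjoint index pairs are conditionally independent. Also $\|J_h\|_\infty\le C/h$, and $\|J_h*\psi_n\|_\infty^2\le C\|\psi_n\|_2^2/h$ by Cauchy–Schwarz. Therefore

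$$\begin{aligned}\operatorname{Var}_{\mathcal P}U_n&\le\frac Cn E_{\mathcal P}\{W_1^2(J_h*\psi_n)^2(\omega_1)\}+\frac C{n^2}E_{\mathcal P}\{J_h^2(\omega_1-\omega_2)W_1^2W_2^2\}\\
&\le C\|\psi_n\|_2^2\,\frac{E_{\mathcal P}W_1^2}{nh}+C\Big(\frac{E_{\mathcal P}W_1^2}{nh}\Big)^2=o_p(1).\qquad\square\end{aligned}$$

## 4. Lemmas on the design and the residuals

Assumptions 1–5 are now in force. By the conditional Markov inequality, a nonnegative variable is $o_p(1)$ or $O_p(1)$ whenever its conditional expectation is. We use this without comment.

Put $k_{ii}=0$ and $k_{ij}=h^{1/2}K_h(\omega_i-\omega_j)/(n-1)$ for $i\ne j$. Let $A$ have entries $a_{ij}=k_{ij}/\sqrt{f_if_j}$. Then $A$ is $\mathcal D$-measurable, and

$$nh^{1/2}V_n=\hat\varepsilon^\top A\hat\varepsilon,\qquad \hat\sigma_V^2=\frac{2(n-1)}n\sum_{i,j}a_{ij}^2\hat\varepsilon_i^2\hat\varepsilon_j^2.\tag{4.1}$$

Both $a_{ij}$ and $k_{ij}/f_j$ lie in $[0,\alpha]$, where $\alpha=\|K\|_\infty/\{(n-1)h^{1/2}\xi\}$. By Assumption 5,

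$$n\alpha^2\to0,\qquad \alpha h^{-1/2}\to0.\tag{4.2}$$

We measure perturbations of the errors in the weighted norm

$$\|x\|_w^2=\sum_iw_ix_i^2,\qquad w_i=h^{1/2}+\sum_jk_{ij}/f_j,\qquad w_*=\max_iw_i.$$

The factorization $a_{ij}^2=(k_{ij}/f_j)(k_{ij}/f_i)$ and Cauchy–Schwarz give, as in Schur's test,

$$|x^\top Ay|\le\|x\|_w\|y\|_w,\qquad \sum_ia_{ij}^2\le\alpha w_j.\tag{4.3}$$

In particular, $\|Ay\|\le w_*^{1/2}\|y\|_w$ and $\|A\|\le w_*$.

The following lemma contains the facts we need about the matrix.

**Lemma 4** (Design). *We have*

$$E_{\mathcal P}(w_i\mid X_i)\le Ch^{1/2},\qquad w_*=O_p(h^{1/2}+\alpha\log n)=o_p(1),\qquad \|A\|_F^2\xrightarrow{p}|\Omega|\int K^2.$$

*Proof.* The conditional mean is $h^{1/2}\{1+(K_h*\rho_n)(\omega_i)\}\le Ch^{1/2}$.

Let $S$ be any sum of independent variables with values in $[0,\alpha]$. Since $e^x\le1+2x$ on $[0,1]$, we have $Ee^{S/\alpha}\le e^{2ES/\alpha}$. Consequently,

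$$\Pr(S>2ES+2\alpha\log n)\le n^{-2}.\tag{4.4}$$

Apply this to $\sum_jk_{ij}/f_j$ given $(\mathcal P,X_i)$, and take a union bound over $i$. This bounds $w_*$, and $\alpha\log n\to0$ by (4.2).

For the last claim, apply Lemma 3 with $J=K^2$ and $W_i=1/f_i$. Here $W_i^2\le\xi^{-2}=o(nh)$, $\psi_n=\rho_n$ and $\|A\|_F^2=nU_n/(n-1)$. $\square$

We can now show that fitting the model has no first-order effect.

**Lemma 5** (Fitted model). *Let $D_i=G\{X_i;\hat\gamma(X_i)\}-G\{X_i;\gamma(X_i)\}$. Then $\|D\|_w=o_p(1)$ and $\varepsilon^\top AD=o_p(1)$.*

*Proof.* For a bounded function $z$ and $e\in\mathbb R^n$, define

$$D_i^z(e)=G\Big\{X_i;\gamma(X_i)+B_i+\sum_js_{ij}e_j+n^{-1/2}z(X_i)\Big\}-G\{X_i;\gamma(X_i)\}.$$

Write $D^z=D^z(\varepsilon)$, so that $D=D^{Z_n}$. For a parametric model, $B_i=s_{ij}=0$ and the terms involving $b$ below are absent.

First let $z$ be nonrandom. Lemma 4 gives $\sum_iw_i=O_p(nh^{1/2})$. By Assumptions 3–5,

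$$E_{\mathcal D}\|D^z\|_w^2\le C\sum_iw_i\Big(|B_i|^2+\sum_j|s_{ij}|^2+\frac{\|z\|_\infty^2}n\Big)=O_p\Big(nh^{1/2}b^{2r}+\frac{h^{1/2}}b+h^{1/2}\Big)=o_p(1).$$

Given $\mathcal D$, the map $F(e)=AD^z(e)$ satisfies the condition of Lemma 2 with $\lambda_i=C\max_{k,l}|s_{kl}|\sum_ja_{ij}$. Taking $x=y=(1,\dots,1)^\top$ in (4.3) shows that $\sum_{i,j}a_{ij}\le\sum_iw_i$. Hence

$$\Lambda=O_p(h^{1/2}/b)=o_p(1),\qquad E_{\mathcal D}\|F(\varepsilon)\|^2\le w_*E_{\mathcal D}\|D^z\|_w^2=o_p(1).$$

Lemma 2 yields $\varepsilon^\top AD^z=o_p(1)$.

To pass to $Z_n$, note that $\|D^z-D^{z'}\|\le C\|z-z'\|_\infty$. Thus

$$\|D\|_w\le\|D^0\|_w+Cw_*^{1/2}\|Z_n\|_\infty=o_p(1).$$

Moreover, with probability at least $1-\eta-o(1)$,

$$|\varepsilon^\top AD|\le\max_{z\in\mathcal Z_\eta}|\varepsilon^\top AD^z|+C\eta\|A\varepsilon\|.$$

The maximum is $o_p(1)$, and $\|A\varepsilon\|=O_p(1)$ by (3.1) and Lemma 4. Letting $\eta\downarrow0$ completes the proof. $\square$

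## 5. Proof of the main result with estimated $\theta$ and $f$

Let $\ell_i=\delta_nL(X_i)$ and $\tau=(nh^{1/2})^{1/2}|\delta_n|$. Consistency of the pilot enters only through the value of $\ell^\top A\ell$.

**Lemma 6** (Mean shift). *Under Assumption 6, $\ell^\top A\ell=\tau^2\{\int M^2f+o_p(1)\}$.*

*Proof.* We have $\ell^\top A\ell=\tau^2U_n$, where $U_n$ is as in Lemma 3 with $J=K$ and $W_i=L(X_i)/\sqrt{f_i}$. Since $E_{\mathcal P}W_1^2\le C/\xi=o(nh)$, it suffices to show that $\psi_n\to f^{1/2}M$ in $L^2$ in probability.

By Assumption 6(c), we may write $x=(x_1,y)$ and $P(dx)=\kappa(x_1,y)\,dx_1\,\nu(dy)$, with $\theta_1\ne0$. For $t$ near $\theta$ and $k=0,1,2$, the image of $L^k\,dP$ under $x\mapsto t^\top x$ has density

$$m_{k,t}(u)=|t_1|^{-1}\int(L^k\kappa)\big\{(u-t_{-1}^\top y)/t_1,\,y\big\}\,\nu(dy).$$

Translations and dilations act continuously on $L^1(\mathbb R)$. Dominated convergence in $y$ therefore gives

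$$m_{k,t}\to m_{k,\theta}\quad\text{in }L^1(\mathbb R)\text{ as }t\to\theta.\tag{5.1}$$

By Assumption 6(a) and Jensen's inequality, with $0/0=0$,

$$p_n\le Cm_{0,\hat\theta},\qquad \psi_n=(\rho_np_n)^{1/2}\,m_{1,\hat\theta}/m_{0,\hat\theta},\qquad \psi_n^2\le Cm_{2,\hat\theta}.$$

By the subsequence criterion, we may treat the pilot quantities as deterministic convergent sequences. Along a further subsequence, the limits of $\rho_n$, $\hat f1_\Omega$ and $m_{k,\hat\theta}$ also hold for almost every $u$. Then $\rho_np_n\to f$ almost everywhere.

Where $m_{0,\theta}>0$, it follows that $\psi_n\to f^{1/2}M$. Where $m_{0,\theta}=0$, both $f$ and $m_{2,\theta}$ vanish almost everywhere, so the same limit holds. The bounds $Cm_{2,\hat\theta}$ converge in $L^1$, so generalized dominated convergence gives convergence in $L^2$. $\square$

**Proof of Theorem 1.** Write $\hat\varepsilon=\varepsilon+d$ with $d=\ell-D$. Under $\mathbb H_0$, both $\ell$ and $\tau$ vanish. Otherwise, Lemma 4 and Assumption 6(a) give $E_{\mathcal P}\|\ell\|_w^2\le C\tau^2$. In all cases, $\|\ell\|_w$ and $\|d\|_w$ are $O_p(1+\tau)$.

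*The numerator.* Expand

$$\hat\varepsilon^\top A\hat\varepsilon=\varepsilon^\top A\varepsilon+\ell^\top A\ell+2\varepsilon^\top A\ell-2\varepsilon^\top AD-(2\ell-D)^\top AD.$$

The last two terms are $o_p(1+\tau)$ by Lemma 5 and (4.3). So is the third, because $E_{\mathcal D}(\varepsilon^\top A\ell)^2=\sigma^2\|A\ell\|^2\le\sigma^2w_*\|\ell\|_w^2$. Hence

$$nh^{1/2}V_n=\varepsilon^\top A\varepsilon+\ell^\top A\ell+o_p(1+\tau).\tag{5.2}$$

By Lemma 4, $\|A\|\to0$ and $2\sigma^4\|A\|_F^2\to\sigma_V^2$ in probability. Lemma 1 then shows that $E_{\mathcal D}\exp(\mathrm it\,\varepsilon^\top A\varepsilon)\to\exp(-\sigma_V^2t^2/2)$ in probability. Taking expectations and using Lévy's continuity theorem, we obtain

$$\varepsilon^\top A\varepsilon\xrightarrow{\mathcal L}N(0,\sigma_V^2).\tag{5.3}$$

*The denominator.* Let $\Phi(x,y)$ be the Frobenius norm of the matrix $(a_{ij}x_iy_j)$. The variable $\Phi^2(\varepsilon,\varepsilon)$ has conditional mean $\sigma^4\|A\|_F^2$. Only terms that share an index are correlated, so its conditional variance is at most

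$$C\sum_i\Big(\sum_ja_{ij}^2\Big)^2\le C\|A\|^2\|A\|_F^2=o_p(1).$$

Thus $2\Phi^2(\varepsilon,\varepsilon)\to\sigma_V^2$ in probability. By the triangle inequality,

$$|\Phi(\hat\varepsilon,\hat\varepsilon)-\Phi(\varepsilon,\varepsilon)|\le2\Phi(\varepsilon,d)+\Phi(d,d).$$

Since $\|d\|^2\le h^{-1/2}\|d\|_w^2$, (4.2) gives $\Phi(d,d)\le\alpha\|d\|^2=o_p(1+\tau^2)$. By Cauchy–Schwarz, (4.3) and (4.2),

$$\Phi^4(\varepsilon,d)\le\Big(\sum_{i,j}a_{ij}^2\varepsilon_i^4d_j^2\Big)\Big(\sum_{i,j}a_{ij}^2d_j^2\Big)\le\Big(\alpha^2\sum_i\varepsilon_i^4\Big)\,\alpha h^{-1/2}\|d\|_w^4=o_p\{(1+\tau)^4\}.$$

It follows from (4.1) that

$$\hat\sigma_V=\sigma_V+o_p(1+\tau^2).\tag{5.4}$$

*Conclusion.* Parts (i) and (ii) are the cases $\tau=0$ and $\tau=1$. They follow from (5.2)–(5.4) and Slutsky's theorem, together with Lemma 6 for (ii). If $\tau\to\infty$, the same relations give $\tau^{-2}nh^{1/2}V_n\to\int M^2f>0$ and $\tau^{-2}\hat\sigma_V\to0$ in probability. This proves (iii). $\square$

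## 6. Additional remarks

**Remark 2** (Kernel estimators). In the proof of their Lemma A.2, Han et al. (2023) use the leading terms

$$R_k(v)b^2+n^{-1}H_k(v)\sum_j\phi_k(X_j)Q_b(u_{kj}-v)\varepsilon_j$$

for $\hat g_k(v)-g_k(v)$. Evaluation at $v=u_{ki}$ defines $B_i$ and $s_{ij}$, with $r=2$. Suppose that $R_k,H_k,\phi_k,Q$ are bounded, $Q$ is integrable, and the index $u_{ki}=u_k(X_i)$ has a density bounded by $C$ given $\mathcal P$.

The first two bounds of Assumption 4 are then immediate. Inequality (4.4), with $C/(nb)$ in place of $\alpha$, gives $\max_i\sum_j|s_{ij}|=O_p\{1+\log n/(nb)\}$. This is $O_p(1)$, because Assumption 5 implies $nb^2\to\infty$.

Tightness holds whenever $Z_n(x)=c(x)\Delta_n+o_p(1)$ uniformly, with $c$ a fixed bounded matrix function and $\Delta_n=O_p(1)$ of fixed dimension. This is the usual form of the effect of plugging in $\hat\beta$.

**Remark 3** (Sampling from the target density). The proof in the supplement can also be read as drawing $X_i$ from a fixed law with $\theta^\top X_i\sim f$, while $\hat\theta$ and $\hat f$ enter only the statistic. This is the case $\pi_n=1$. Suppose that $\xi$ is constant, Assumptions 6(b) and 6(c) hold, and the densities of $t^\top X$ are uniformly bounded for $t$ near $\theta$. Then $\rho_n\le C$ on pilot events of probability tending to one, which suffices because we condition on the pilot. By (5.1) with $k=0$,

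$$\int|\rho_n-1_\Omega|\le\xi^{-1}\int|p_n-\hat f1_\Omega|=o_p(1).$$

Thus Theorem 1 covers this reading as well.

**Remark 4** (The SAS density). Let $\hat M$ be a pilot estimator such that $c_n\hat M\to M\ne0$ in $L^2(\Omega)$ in probability, for some scale $c_n$. By Cauchy–Schwarz, $\int_\Omega|c_n^2\hat M^2-M^2|=o_p(1)$. Hence, for $\xi\to0$,

$$\hat f=\xi+(1-\xi|\Omega|)\,\hat M^2\Big/\int_\Omega\hat M^2$$

satisfies the density condition in Assumption 6(b) with $f=M^2/\int_\Omega M^2$. The shift is then $\mu_f=\int_\Omega M^4/(\sigma_V\int_\Omega M^2)$. Consistency of $\hat M$ is an input here, as it is for Han et al. (2023), who take it from Ren et al. (2020). When the $\omega_i$ are sampled from $\hat f$ on $\Omega$, part (i) needs no convergence of either $\hat\theta$ or $\hat f$.

**Remark 5** (A bounded remainder is not enough). Let $X_i=\omega_i$ be uniform on $[0,1]$, and let $Y_i=\varepsilon_i$ be standard normal and independent of the design. Take $\hat f=1$, $G(x;c)=c$, $g=0$, $h=n^{-1/2}$, $b=n^{-1/5}$ and $r=2$. Define

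$$\hat g(X_i)=n^{-1/2}\operatorname{sign}(\zeta_i),\qquad \zeta=AY.$$

Assumptions 1–5 hold with $B_i=s_{ij}=0$, except that tightness is replaced by $\|Z_n\|_\infty\le1$. Since $\|D\|_w^2\le w_*=o_p(1)$, the proof of Theorem 1 gives

$$T_n=\sigma_V^{-1}\Big(\varepsilon^\top A\varepsilon-2n^{-1/2}\sum_i|\zeta_i|\Big)+o_p(1).$$

By (3.1), $\|\zeta\|^2\to\int K^2$ in probability. By (4.3) and Lemma 4, $E_{\mathcal D}\sum_i\zeta_i^4\le3n\alpha^2w_*^2=O_p(1/n)$. Hölder's inequality gives

$$n^{-1}\Big(\sum_i|\zeta_i|\Big)^2\ge\frac{\|\zeta\|^6}{n\sum_i\zeta_i^4},$$

and the right side is bounded away from zero in probability. With (5.3), this implies $\limsup_nE\arctan T_n<0$. Hence $T_n$ does not converge to $N(0,1)$, and some condition beyond the order of the remainder is necessary.
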